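\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\mD}{\mathcal D}
\newcommand{\mL}{\mathcal L}
\newcommand{\RR}{\mathrm{RidgelessReLU}(\mD)}
\newcommand{\bz}{\mathbf z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\paff}{p_{\mathrm{aff}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title[Gradient Descent Finds Ridgeless ReLU Interpolants]{Gradient Descent with Weak Weight Decay Provably Finds Ridgeless ReLU Interpolants of Every Dataset in $1D$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We train a finite one layer ReLU network, with a linear unit and with scalar input and output, on the squared error plus a weight decay penalty whose strength decreases to zero. We prove that with high probability over a Gaussian initialization the error tends to zero and the weight norm tends to its \emph{global} minimum among all interpolants. This holds for every dataset and every non-increasing, non-integrable schedule once the network is wide enough, and it answers a question of Hanin. For $m$ equally spaced inputs, a weak penalty and a large initialization scale, width $O(m\log m)$ suffices, which is optimal up to the logarithm. At that width, gradient descent with constant step size and constant weight decay finds an $\eps$-optimal interpolant in polynomially many steps. The trained networks therefore learn Lipschitz functions at the optimal rate. Our main tool is a Polyak--\L ojasiewicz inequality for the weight norm that holds at every parameter vector and every width.
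\end{abstract}

\maketitle

\section{Introduction}
A common explanation for why overparameterized networks generalize has two steps. First, training with weight decay is expected to return, among the many networks that fit the data, one of smallest weight norm. Second, networks of smallest weight norm are shown to be well-behaved functions. For one layer ReLU networks with scalar input, the second step is understood in detail \cite{SESS,Han,DDUF,BF23,JVS}. In particular, Hanin \cite{Han} described all minimal norm interpolants geometrically and showed that they recover Lipschitz functions at the optimal rate.

The first step is a statement about the global optimization of an objective that is neither convex nor smooth. Hanin asked whether gradient descent from a random initialization, with a penalty that is turned off gradually, reaches a minimal norm interpolant with high probability \cite[\S1.1]{Han}. This article shows that it does. Our main contributions are:

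\begin{enumerate}
\item For every dataset and every non-increasing schedule $\lambda(t)\to0$ with $\int\lambda=\infty$, a sufficiently wide finite network with Gaussian initialization converges with high probability to the set of minimal norm interpolants. See Theorem \ref{T:main}.
\item For a weak penalty, the width can be taken within a logarithm of the smallest width at which generic equally spaced data can be fit at all, and gradient descent needs only polynomially many steps. See Theorem \ref{T:poly}. Sharp generalization bounds for the trained network follow in Corollary \ref{C:gen}.
\item The amount by which a network's norm exceeds that of the best network with the same predictions is controlled by its squared distance from stationarity. The constant in this inequality does not depend on the width, the labels, or the number and spacing of the inputs. See Theorem \ref{T:PL}.
\end{enumerate}

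\subsection{Setup and Informal Statement of Results}
Fix a dataset $\mD=\{(x_i,y_i),\ i=1,\ldots,m\}$ with $m\ge3$ and $x_1<\cdots<x_m$. As in \cite{Han}, we consider networks
\[
z(x;\theta)=\alpha x+\beta+\sum_{j=1}^n v_j[w_jx+b_j]_+,\qquad \theta_j:=(v_j,w_j,b_j).
\]
We write $\bz=(z(x_i;\theta))_{i\le m}$ for the predictions and $r=\bz-y$ for the residual. The loss and the penalty are
\[
\mL(\theta)=\frac12|r|^2,\qquad C(\theta)=\frac12\sum_{j=1}^n(v_j^2+w_j^2),
\]
where $|\cdot|$ is the Euclidean norm. Biases and the linear unit are trained but not penalized. Let $C_*$ be the minimum of $C$ over interpolating networks of all widths, and let $\RR$ be the set of functions computed by the minimizers.

A \emph{schedule} is a non-increasing function $\lambda:[0,\infty)\to(0,\infty)$ such that
\[
\lambda(t)\to0\qquad\text{and}\qquad \Lambda(t):=\int_0^t\lambda\to\infty\qquad\text{as }t\to\infty .
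\]
We initialize with $\alpha=\beta=0$ and independent weights
\begin{equation}\label{E:init}
w_j,b_j\sim\mathcal N(0,\varsigma^2),\qquad v_j\sim\mathcal N(0,\varsigma_0^2),\qquad 0\le\varsigma_0^2\le\frac1{n\varsigma^2}.
\end{equation}
The usual fan-in scaling is $\varsigma=1$ and $\varsigma_0^2=1/n$.

\begin{theorem}[Informal Statement of Theorems \ref{T:main} and \ref{T:poly}]
Fix any dataset and train all parameters on $\mL+\lambda C$ from the initialization \eqref{E:init}.
\begin{itemize}
\item For any schedule, if the width is large enough, then with high probability the network converges to $\RR$.
\item Suppose the inputs are equally spaced, $\lambda$ is small and $\varsigma$ is large. Then a width of order $m\log m$ is enough, and gradient descent reaches accuracy $\eps$ in a number of steps polynomial in $m$ and $1/\eps$.
\end{itemize}
\end{theorem}

There are two difficulties. The first is that the network must move far from its initialization, so it cannot be replaced by its linearization. The second is that weight decay shrinks $w_j$ but not $b_j$. It therefore pushes the kink $-b_j/w_j$ of an idle neuron out of the range of the data, possibly forever. The proof must show that the network fits the data before it runs out of neurons, and that the surviving neurons are enough to reach the global minimum.

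\subsection{Statement of Results and Relation to Prior Work}
Fix $R\ge1$ with $|x_i|\le R$ for all $i$ and $x_m-x_1\ge1/R$. Set
\[
\Delta=\min\{1,\ \min_i(x_{i+1}-x_i)\},\qquad Y=\max_i|y_i|.
\]
An \emph{activation pattern} at $\theta$ is a choice of $\sigma_{ij}\in[0,1]$ that equals $1$ when $w_jx_i+b_j>0$ and $0$ when $w_jx_i+b_j<0$. It defines a Jacobian $J$ of $\bz$, whose $i$th row has entries $(x_i,1)$ for $(\alpha,\beta)$ and
\[
\big([w_jx_i+b_j]_+,\ \sigma_{ij}v_jx_i,\ \sigma_{ij}v_j\big)\quad\text{for }\theta_j.
\]
A \emph{gradient} of $\mL+\lambda C$ is any vector $J^Tr+\lambda\nabla C$ obtained in this way. This covers every convention that assigns the ReLU a derivative in $[0,1]$ at zero.

A \emph{trajectory} of gradient flow is a locally absolutely continuous curve such that $-\theta'(t)$ is a gradient of $\mL+\lambda(t)C$ for almost every $t$. Trajectories exist but need not be unique, and our results hold for all of them. \emph{Gradient descent} is the iteration $\theta^{k+1}=\theta^k-\gamma_kg^k$, where $g^k$ is a gradient of $\mL+\lambda(t_k)C$ at $\theta^k$ and $t_k=\sum_{l<k}\gamma_l$.

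\begin{theorem}\label{T:main}
Fix a dataset $\mD$ and numbers $\delta\in(0,1)$ and $\bar\lambda>0$. There are $\lambda_*>0$ and $n_*$, depending only on these, with the following property. Let $\lambda$ be any schedule with $\lambda(0)\le\bar\lambda$, let $t_*$ satisfy $\lambda(t_*)\le\lambda_*$, and let
\[
n\ge n_*e^{3\Lambda(t_*)},\qquad \varsigma=1.
\]
Then with probability at least $1-\delta$ every trajectory satisfies:
\begin{enumerate}
\item $\mL(\theta(t))\to0$ and $C(\theta(t))\to C_*$.
\item If no three consecutive datapoints are collinear, or if $\lambda(t)=O(1/t)$, then $\theta(t)$ converges, and its limit computes an element of $\RR$.
\end{enumerate}
Moreover, there is a deterministic non-increasing function $\bar\gamma>0$ such that, with probability at least $1-2\delta$, conclusion (1) holds for gradient descent with any step sizes satisfying $\gamma_k\le\bar\gamma(t_k)$ and $t_k\to\infty$.
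\end{theorem}

For a weak penalty the required width is explicit and the running time is polynomial.

\begin{theorem}\label{T:poly}
There is a constant $K$, depending only on $R$, such that the following holds whenever
\begin{equation}\label{E:width}
n\ge\frac K\Delta\log\frac m\delta,\qquad n\varsigma^2\ge\frac{Km(1+Y)}{\Delta^3\sqrt\delta}.
\end{equation}
\begin{enumerate}
\item There is $\lambda_0=\lambda_0(\mD,n,\varsigma,\delta)>0$ such that all conclusions of Theorem \ref{T:main} hold for every schedule with $\lambda(0)\le\lambda_0$.
\item Let $\eps\in(0,1)$ and $P=m+n+Y+\varsigma+\varsigma^{-1}+\Delta^{-1}+\delta^{-1}+\eps^{-1}$. Choose a constant weight decay $\lambda>0$, a horizon $T$ and a constant step size $\gamma>0$ with
\[
\lambda\le P^{-K},\qquad T\ge(P/\lambda)^K,\qquad\gamma\le T^{-K}.
\]
With probability at least $1-\delta$, all but a fraction $\eps$ of the first $\lfloor T/\gamma\rfloor$ iterates of gradient descent satisfy
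\begin{equation}\label{E:eps-opt}
\max_i|z(x_i;\theta)-y_i|\le\eps,\qquad C(\theta)\le C_*+\eps.
\end{equation}
\end{enumerate}
\end{theorem}

For $x_i=i/m$, bounded labels and fixed $\delta$, condition \eqref{E:width} holds with $n\asymp m\log m$ and $\varsigma^2\asymp m^3$. It also holds with $\varsigma=1$ and $n\asymp m^4$. The first width is optimal up to the logarithm. Indeed, if no three consecutive datapoints are collinear, an interpolant has a kink in every interval $(x_{i-1},x_{i+1})$, which forces $n\ge(m-2)/2$.

The condition $\int\lambda=\infty$ cannot be dropped, because a neuron with $b_j<-R|w_j|$ is never active and its weights are simply multiplied by $e^{-\Lambda(t)}$. Nor can the width be chosen independently of the schedule.

\begin{proposition}\label{P:fail}
Suppose the datapoints are not all collinear. For every $n$, $\varsigma$, $\varsigma_0$ and $\delta$ there is a schedule for which, with probability at least $1-\delta$, every trajectory has $\liminf_{t\to\infty}\mL(\theta(t))>0$.
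\end{proposition}

We next state the inequality behind these results. For $y\in\R^m$ put
\[
s_i(y)=\frac{y_{i+1}-y_i}{x_{i+1}-x_i},\qquad\kappa_i(y)=s_i(y)-s_{i-1}(y),\qquad C_*(y)=\sum_{i=2}^{m-1}|\kappa_i(y)|.
\]
It is known that $C_*(y)$ is the minimal cost of interpolating the labels $y$, and that $\RR$ consists of the continuous piecewise linear interpolants $f$ with $\|Df\|_{TV}=C_*(y)$. See \cite{SESS} and \cite[Theorem 1.3]{Han}. Hence the \emph{excess}
\[
X(\theta):=C(\theta)-C_*(\bz)\ge0
\]
vanishes exactly when $\theta$ is a minimal norm network for its own predictions.

\begin{theorem}\label{T:PL}
There is a constant $K$, depending only on $R$, such that for every width, every $\theta$, every activation pattern and every $\nu\in\R^m$,
\[
X(\theta)\le K(1+|\theta|)^2\,\big|\nabla C(\theta)-J^T\nu\big|^2.
\]
In particular, every gradient $g$ of $\mL+\lambda C$ satisfies $X(\theta)\le K(1+|\theta|)^2|g|^2/\lambda^2$.
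\end{theorem}

The excess also controls the network between datapoints.

\begin{corollary}[Sharp generalization of trained networks]\label{C:gen}
If conclusion (1) of Theorem \ref{T:main} holds, then every sequence of times tending to infinity has a subsequence along which $z(\cdot\,;\theta(t))$ converges locally uniformly to an element of $\RR$. If in addition $x_i=i/m$ and $y_i=f_*(x_i)$ for an $L$-Lipschitz function $f_*$, then
\[
\limsup_{t\to\infty}\ \sup_{x\in[0,1]}|z(x;\theta(t))-f_*(x)|\le\frac{2L}m.
\]
For the same data, any network satisfying \eqref{E:eps-opt} has uniform error at most $2L/m+6m\eps$ on $[0,1]$.
\end{corollary}
\begin{proof}
The total variation of a step function is the integral over all levels of the number of times it crosses that level. Since $s_i(\bz)$ is the mean of $Dz$ on $(x_i,x_{i+1})$, the function $Dz$ crosses almost every level at least as often as the sequence $s_i(\bz)$ does. It also crosses every level between $\max_is_i(\bz)$ and $\sup Dz$, and every level between $\inf Dz$ and $\min_is_i(\bz)$. Since $\|Dz\|_{TV}\le\sum_j|v_jw_j|\le C$, we obtain
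\begin{equation}\label{E:lip}
\|z\|_{\mathrm{Lip}}\le\max_i|s_i(\bz)|+X(\theta).
\end{equation}
So the functions $z(\cdot\,;\theta(t))$ are uniformly Lipschitz, and each has at most $n$ kinks. The first claim follows from the Arzel\`a--Ascoli theorem and lower semicontinuity of total variation.

For equally spaced data, let $e=\max_i|r_i|$. Then \eqref{E:lip} gives $\|z\|_{\mathrm{Lip}}\le L+2me+X$. Comparing $x\in[0,1]$ with the nearest input yields
\[
|z(x)-f_*(x)|\le3e+(2L+X)/m.
\]
Finally, conclusion (1) gives $e,X\to0$, while \eqref{E:eps-opt} gives $X\le(1+4m^2)\eps$.
\end{proof}

The bound $2L/m$ is the one proved in \cite{Han} for exact minimizers, and no method can improve it by more than a constant factor.

The closest static results are due to Blanc, Gupta, Valiant and Valiant \cite{BGVV} and to Drabik et al.\ \cite{DLP}. Theorem 2 of \cite{BGVV} shows that a superfluous change of convexity gives a descent direction for the implicit regularizer of label noise. The article \cite{DLP} proves that in univariate classification with a linear unit every KKT point of the norm minimization problem is globally optimal. The case of Theorem \ref{T:PL} with vanishing right hand side is the regression counterpart of these facts and rests on the same idea. What we add is the quantitative form, which the analysis of training requires.

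The closest dynamical results are those of Lyu et al.\ \cite{LJL} and of Boursier, Pesme and Dragomir \cite{BPD}. They show, for large classes of models and under regularity assumptions, that a small fixed penalty leads to a fast fitting phase followed by slow norm reduction. We use this two phase picture. Their conclusions concern KKT points, in a limit where the penalty tends to zero. Global optimality results for mean field dynamics \cite{CB,WLLM,SKM} are stated at infinite width, and either add perturbations to the dynamics or assume that they converge. At finite width, minimal norm interpolation is known for orthogonal inputs and small initialization \cite{BPF}.

Without a penalty, univariate networks in the kernel regime converge to cubic-type splines \cite{WTS,JM}, and those with small initialization can fail to interpolate at any width \cite{BF25}. The convergence of training to minimal norm interpolants was explored numerically in \cite{PPW}. For convex losses, vanishing Tikhonov regularization with $\int\lambda=\infty$ is known to select the solution of least norm \cite{CPS}. To our knowledge, Theorems \ref{T:main} and \ref{T:poly} are the first guarantees of this kind for ReLU regression on arbitrary univariate data at finite width.

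Two cases are left open. If the data contain a collinear triple and the schedule is not $O(1/t)$, we prove convergence to the set $\RR$ but not to a single element. Also, for a step size that stays constant forever we prove only the finite horizon statement in Theorem \ref{T:poly}(2), whose exponents we have not optimized.

\section{Proof of Theorem \ref{T:PL}}\label{S:PL}
The proof encodes $\nu$ as a piecewise linear function $\eta$. We show that a neuron has a large gradient if its two weights are unbalanced, or if its sign disagrees with that of $\eta$ at an adjacent input. These are the only two sources of excess. In this section $K$ depends only on $R$, unless stated otherwise. Here and below, constants $K$ and $c>0$ may change from line to line.

Put $G=\nabla C-J^T\nu$, and let $G_j$ be its three components belonging to neuron $j$. We first reduce to the case
\begin{equation}\label{E:moments}
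\sum_i\nu_i=\sum_i\nu_ix_i=0.
\end{equation}
These two sums equal $-G_\beta$ and $-G_\alpha$. We can therefore arrange \eqref{E:moments} by changing $\nu_1$ and $\nu_m$ by at most $K|G|$. The rows of $J$ have norm at most $K(1+|\theta|)$, so this change multiplies $|G|$ by at most $K(1+|\theta|)$. It remains to prove that $X\le K|G|^2$ under \eqref{E:moments}.

Define
\[
\eta(x)=\sum_i\nu_i[x_i-x]_+=\sum_i\nu_i[x-x_i]_+.
\]
The two sums agree by \eqref{E:moments}, and $\eta$ vanishes outside $(x_1,x_m)$. Let $h_1,\ldots,h_m$ be the piecewise linear hat functions with nodes $x_i$, extended so that $h_1=1$ to the left of $x_1$ and $h_m=1$ to the right of $x_m$. They sum to one on $\R$.

For a neuron with $w_j\ne0$ let $\xi_j=-b_j/w_j$ be its kink. We claim that
\begin{equation}\label{E:pivot}
G_{v_j}=v_j-|w_j|\eta(\xi_j),\qquad\sgn(w_j)\,(G_{w_j}-xG_{b_j})=|w_j|-v_j\eta(x),
\end{equation}
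where the second identity holds for $x=\xi_j$ and for every $x=x_i$ with $h_i(\xi_j)>0$. The first identity is immediate. For the second, note that
\[
G_{w_j}-xG_{b_j}=w_j-v_j\sum_l\nu_l\sigma_{lj}(x_l-x).
\]
Every input $x_l\ne x$ lies strictly on the same side of $\xi_j$ as of $x$. Hence the sum equals $\sgn(w_j)\eta(x)$, whatever the activation pattern.

Next we show that every neuron is nearly balanced:
\begin{equation}\label{E:balance}
\big||v_j|-|w_j|\big|\le K|G_j|.
\end{equation}
If $w_j=0$, then $G_{v_j}=v_j$ by \eqref{E:moments}. If $\xi_j\notin[x_1,x_m]$, then \eqref{E:pivot} with $x=x_1$ or $x=x_m$ gives $|v_j|+|w_j|\le K|G_j|$. Otherwise let $e=\pm\eta(\xi_j)$, with the sign of $v_j$, taking either sign if $v_j=0$. By \eqref{E:pivot}, the numbers $|v_j|-e|w_j|$ and $|w_j|-e|v_j|$ are at most $K|G_j|$ in absolute value. Their difference and their sum are
\[
(1+e)(|v_j|-|w_j|)\qquad\text{and}\qquad(1-e)(|v_j|+|w_j|).
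\]
The first gives \eqref{E:balance} when $e\ge0$, and the second gives it when $e<0$.

Finally we bound the cancellation between neurons. Computing the second differences of a single ReLU gives
\begin{equation}\label{E:hat}
\kappa_i(\bz)=\sum_{j:\,w_j\ne0}v_j|w_j|h_i(\xi_j),\qquad2\le i\le m-1.
\end{equation}
Call a pair $(i,j)$ \emph{bad} if $h_i(\xi_j)>0$ and $v_j\eta(x_i)\le0$. For a bad pair, \eqref{E:pivot} gives $|w_j|\le K|G_j|$, and then \eqref{E:balance} gives $|v_jw_j|\le K|G_j|^2$. For $i=1$ and $i=m$ every pair with $h_i(\xi_j)>0$ is bad. For any other $i$, the terms of \eqref{E:hat} that are not bad all have the sign of $\eta(x_i)$. Therefore
\[
\sum_j|v_jw_j|=\sum_{i,j}h_i(\xi_j)|v_jw_j|\le C_*(\bz)+2\sum_{(i,j)\text{ bad}}h_i(\xi_j)|v_jw_j|\le C_*(\bz)+K|G|^2.
\]
Since $C=\sum_j|v_jw_j|+\frac12\sum_j(|v_j|-|w_j|)^2$, this and \eqref{E:balance} complete the proof.\qed

\medskip
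For data in general position, the same identities also determine the multiplier.

\begin{lemma}\label{L:mult}
Suppose $\epsilon_i:=\sgn\kappa_i(y)\ne0$ for $2\le i\le m-1$. Define $\nu_*\in\R^m$ by $\ip{\nu_*}{\cdot}=\sum_i\epsilon_i\kappa_i(\cdot)$. If $\mL(\theta)$ is small enough in terms of $\mD$ and $C(\theta)\le M$, then for all $\nu\in\R^m$,
\[
|\nu-\nu_*|\le K(\mD,M)\,(1+|\theta|)\,|\nabla C-J^T\nu|.
\]
\end{lemma}
\begin{proof}
Let constants depend on $\mD$ and $M$. By the reduction above, it suffices to prove $|\nu-\nu_*|\le K|G|$ under \eqref{E:moments}. For small $\mL$ we have $\epsilon_i\kappa_i(\bz)\ge c$. By \eqref{E:hat}, the neurons with $h_i(\xi_j)>0$ and $\sgn v_j=\epsilon_i$ satisfy $\sum|v_jw_j|\ge c$, and hence $\sum v_j^2\ge c^2/(2M)$. For each of them, \eqref{E:pivot} and \eqref{E:balance} give $|v_j||\eta(x_i)-\epsilon_i|\le K|G_j|$. Thus $|\eta(x_i)-\epsilon_i|\le K|G|$.

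Now $\nu_i$ is the jump of $D\eta$ at $x_i$, so $\nu$ is a fixed linear function of the values $\eta(x_i)$. The vector $\nu_*$ satisfies \eqref{E:moments} and corresponds to the values $\epsilon_i$. The claim follows.
\end{proof}

\section{Proof of Theorem \ref{T:main}}\label{S:main}
The proof has three parts. In \S\ref{S:trap} we show that a trajectory succeeds as soon as its loss and penalty strength are small relative to its norm, with thresholds independent of the width. In \S\ref{S:reach} we show that a wide random network reaches such a state. In \S\ref{S:discrete} we pass to discrete time.

Throughout, write $p=J^Tr$ and $\paff=(p_\alpha,p_\beta)$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this to $w_jx_i+b_j$ shows that $\mL'=\ip p{\theta'}$ at almost every time, for any activation pattern (cf.\ \cite{BP}). Hence $E(t)=\mL+\lambda(t)C$ satisfies
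\begin{equation}\label{E:energy}
E(t)\le E(t')-\int_{t'}^t|\theta'|^2,\qquad t'\le t.
\end{equation}
The set of gradients is compact, convex and upper semicontinuous in $\theta$, so trajectories exist locally \cite{AC}. By \eqref{E:energy} they extend to all times.

Call neuron $j$ \emph{visible} if $|b_j|\le R|w_j|$. An invisible neuron with $b_j<0$ is inactive at every input, and $p_j=0$. An invisible neuron with $b_j>0$ is active at every input, and
\begin{equation}\label{E:invisible}
p_j=(w_jp_\alpha+b_jp_\beta,\ v_jp_\alpha,\ v_jp_\beta).
\end{equation}

\subsection{Convergence from a state of small loss}\label{S:trap}
In this subsection constants depend only on $\mD$ and a number $M\ge1$.

\begin{proposition}\label{P:trap}
For every $\eps>0$ there is $\eps_0=\eps_0(\mD,M,\eps)>0$ such that the following holds for every width, schedule and trajectory. Suppose that at some time $t_0$,
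\[
C\le M-1,\qquad\mL\le\eps_0,\qquad\lambda\le\eps_0.
\]
Then $\mL\le\eps$ and $C\le C(\theta(t_0))+\eps$ at all later times, and conclusions (1) and (2) of Theorem \ref{T:main} hold.
\end{proposition}

We need two lemmas. The first relies on the \L ojasiewicz inequality \cite{Loj}. It states that for a polynomial $F\ge0$ and a compact set, there are $c,\ell_0>0$ and $\vartheta\in[1/2,1)$ such that $|\nabla F|\ge cF^\vartheta$ at all points of the set where $F\le\ell_0$.

\begin{lemma}[A \L ojasiewicz inequality uniform in the width]\label{L:loj}
There are $c_0,\ell_0\in(0,1]$ and $\vartheta\in[1/2,1)$ such that $|p|\ge c_0\mL^\vartheta$ whenever $\mL\le\ell_0$ and the visible neurons contribute at most $M$ to $C$. If no three consecutive datapoints are collinear, one can take $\vartheta=1/2$.
\end{lemma}
\begin{proof}
Delete the invisible neurons and absorb them into $\alpha$ and $\beta$. This preserves $r$ and does not increase $|p|$.

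To each remaining neuron attach the following vector in $\R^d$, where $d=m^2+m+1$. It lists the neuron's $m$ outputs, the matrix $J_jJ_j^T$ formed from its three columns of $J$, and $v_j^2+w_j^2$. Multiplying $\theta_j$ by $a\ge0$ multiplies this vector by $a^2$. By Carath\'eodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $d$ of them. So there is a network of width $d$, with all neurons visible, that has the same $r$, $|p|$ and $C$. If $\mL\le1$, its parameters lie in a compact set depending only on $\mD$ and $M$.

Fix the signs $\sgn(w_jx_i+b_j)\in\{-1,0,1\}$, for which there are now finitely many possibilities. The parameters with these signs form a relatively open subset of a linear subspace. On that subset $\mL$ agrees with a nonnegative polynomial on the subspace, whose gradient is the orthogonal projection of $p$. The \L ojasiewicz inequality gives the first claim.

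For the second, apply Lemma \ref{L:mult} to the reduced network with $\nu=ar$ and let $a\to\infty$. This gives $|r|\le K|p|$.
\end{proof}

The natural Lyapunov function is $\mL/\lambda+C$, but it increases when $\lambda$ falls faster than the loss can follow. We therefore replace $\lambda$ by a delayed version $\mu$. Put $\rho=1/\vartheta-1\in(0,1]$ and define $A$ by $c_0^2A^{2\vartheta}=6M$. Given $\mu_0\in[\lambda(t_0),1]$ with $A\mu_0^{1+\rho}<\ell_0$, let $\mu$ solve
\begin{equation}\label{E:mu}
(A\mu^{1+\rho})'=-3M(\mu^2-\lambda^2),\qquad\mu(t_0)=\mu_0.
\end{equation}
Since $\mu$ increases whenever it is below $\lambda$, and $\lambda$ is non-increasing, we have $\mu\ge\lambda$ at all times. So $\mu$ is non-increasing, and it tends to zero because $\lambda$ does. Also
\begin{equation}\label{E:lag}
0\le\mu-\lambda\le\frac{\mu^2-\lambda^2}\mu=-K(\mu^\rho)',\qquad\text{and so}\qquad\int_{t_0}^\infty(\mu-\lambda)\le K\mu_0^\rho.
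\end{equation}

The next lemma allows a forcing term $\omega$, which will be needed in \S\ref{S:reach}. The basic case is $\Psi=C$ and $\omega=0$.

\begin{lemma}\label{L:lyap}
Let $\Psi=\frac12\sum_jv_j^2+\frac12\sum_{j\in S}w_j^2$ for a fixed set $S$ of neurons. Put
\[
g=p+\lambda\nabla\Psi,\qquad\tilde g=p+\mu\nabla\Psi,\qquad u^2=|g|^2+|\tilde g|^2.
\]
Suppose that $\mL(\theta(t_0))\le A\mu_0^{1+\rho}$. Suppose also that on $[t_0,t_1]$ all visible neurons lie in $S$, that $\Psi\le M$, and that
\[
\Psi'=-\ip{\nabla\Psi}g,\qquad\mL'\le-\ip pg+\lambda\omega|p|
\]
for a function $\omega(t)\in[0,1]$. Then on $[t_0,t_1]$ we have $\mL\le A\mu^{1+\rho}$ and
\begin{equation}\label{E:lyap}
\Big(\frac\mL\mu+\Psi+K\mu^\rho\Big)'\le-\frac{u^2}{4\mu}+K\lambda\omega.
\end{equation}
In particular,
\begin{equation}\label{E:lyap-int}
\Psi(\theta(t))+\int_{t_0}^t\frac{u^2}{4\mu}\le\Psi(\theta(t_0))+K\mu_0^\rho+K\int_{t_0}^t\lambda\omega.
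\end{equation}
\end{lemma}
\begin{proof}
Since $|\nabla\Psi|^2\le2M$, Lemma \ref{L:loj} gives, as long as $\mL\le\ell_0$,
\[
\mL'\le-|p|^2+\lambda(\sqrt{2M}+1)|p|\le-\tfrac12c_0^2\mL^{2\vartheta}+3M\lambda^2.
\]
By \eqref{E:mu}, the function $A\mu^{1+\rho}$ solves the corresponding differential equation and stays below $\ell_0$. Hence $\mL\le A\mu^{1+\rho}$.

Next, $2\ip{\tilde g}g=u^2-(\mu-\lambda)^2|\nabla\Psi|^2$. Therefore
\begin{equation}\label{E:F}
\Big(\frac\mL\mu+\Psi\Big)'\le-\frac{u^2}{2\mu}+\frac{M(\mu-\lambda)^2}\mu-\frac{\mu'\mL}{\mu^2}+\frac{\lambda\omega|p|}\mu.
\end{equation}
The second term is at most $-K(\mu^\rho)'$ by \eqref{E:lag}, and so is the third by the bound on $\mL$. Since $|p|\le u+\mu\sqrt{2M}$, the last term is at most $u^2/(4\mu)+K\lambda\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:trap}]
Choose $\mu_0$ small, and then $\eps_0\le\min\{\mu_0,A\mu_0^{1+\rho}\}$. Apply Lemma \ref{L:lyap} with $\Psi=C$ and $\omega=0$, so that $g=-\theta'$. By \eqref{E:lyap-int}, $C$ never exceeds $C(\theta(t_0))+K\mu_0^\rho<M$. The lemma therefore applies for all $t\ge t_0$. This proves the two bounds in the proposition and shows that $\mL\to0$.

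\smallskip
\emph{Conclusion (1).} We have $|C_*(\bz)-C_*|\le K|r|\le K\mu^{(1+\rho)/2}\le K\mu^\rho$. So for a large constant $K_1$, the function $V=\mL/\mu+C-C_*+K_1\mu^\rho$ satisfies
\begin{equation}\label{E:V}
X<V\le X+K\mu^\rho,\qquad V'\le-\frac{u^2}{4\mu}.
\end{equation}
Write $\Theta=1+|\theta|$. Theorem \ref{T:PL} with $\nu=-r/\mu$ gives
\begin{equation}\label{E:Xu}
X\le K\Theta^2u^2/\mu^2.
\end{equation}
Let $I(t)=1+\int_{t_0}^t\mu$. By the Cauchy--Schwarz inequality and \eqref{E:V},
\[
|\theta(t)-\theta(t_0)|^2\le I(t)\int_{t_0}^t\frac{u^2}\mu\le4V(t_0)I(t).
\]
Thus $\Theta^2/I$ is bounded, and \eqref{E:V} and \eqref{E:Xu} give $\int^\infty X\mu/I<\infty$. On the other hand $\int^\infty\mu/I=\lim\log I=\infty$. By \eqref{E:V} the excess $X$ has a limit, which must therefore be zero. Hence $C\to C_*$.

\smallskip
For conclusion (2) it suffices to prove
\begin{equation}\label{E:length}
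\int^\infty u/\Theta<\infty.
\end{equation}
Indeed, $|\theta'|\le u$, so \eqref{E:length} first bounds $\log\Theta$ and then shows that the trajectory has finite length.

\smallskip
\emph{Conclusion (2) when $\lambda=O(1/t)$.} At times when $u\ge\mu^{1+\rho/2}$, \eqref{E:V} and \eqref{E:Xu} give $\sqrt V\le K\Theta u/\mu$, and hence $-(\sqrt V)'\ge cu/\Theta$. At other times $u\le\mu^{1+\rho/2}\le\lambda^{1+\rho/2}+2(\mu-\lambda)$. Using \eqref{E:lag}, we find
\begin{equation}\label{E:short}
\int_{t_0}^\infty\frac u\Theta\le K\sqrt{V(t_0)}+K\mu_0^\rho+\int_{t_0}^\infty\lambda^{1+\rho/2}<\infty.
\end{equation}

\smallskip
\emph{Conclusion (2) when there is no collinear triple.} Now $\rho=1$. So $\nu=-r/\mu$ is bounded, and by \eqref{E:mu} the lag $d=\mu-\lambda$ satisfies $|\mu'|\ge cd$. At late times $\sgn\kappa_i(\bz)=\epsilon_i$ for all $i$, and then $C_*(\bz)=C_*+\ip{\nu_*}r$. Therefore
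\[
H:=\frac\mL\mu+C-C_*+\frac\mu2|\nu_*|^2=X+\frac\mu2|\nu-\nu_*|^2.
\]
By \eqref{E:Xu} and Lemma \ref{L:mult} we have $H\le K\Theta^2u^2/\mu^2$. From \eqref{E:F} and $d\le\mu$ we obtain
\[
H'\le-\frac{u^2}{2\mu}+\frac{Md^2}\mu+K|\mu'||\nu-\nu_*|,\qquad\Big(\frac{d^2}\mu\Big)'\le-\frac{cd^2}\mu+\frac{2d|\lambda'|}\mu.
\]
Set $Z=(H+K_2d^2/\mu+e^{-2t})^{1/2}$ with $K_2$ large, and $U=(u^2/\mu^2+d^2/\mu+e^{-2t})^{1/2}$. Then $Z\le K\Theta U$, and both $|\nu-\nu_*|$ and $d/\mu$ are at most $KZ/\sqrt\mu$. Since $\mu\le1$, it follows that
\[
Z'\le-\frac{\mu U^2}{4Z}+K\frac{|\mu'|+|\lambda'|}{\sqrt\mu}\le-\frac{cu}\Theta+K\frac{|\mu'|+|\lambda'|}{\sqrt\mu}.
\]
If $\lambda$ is not absolutely continuous, this holds with $|\lambda'|$ read as a Stieltjes measure, because $Z$ is Lipschitz in $\lambda$ with constant $\sqrt{K_2/\mu}$. The last term is integrable, since $\mu\ge\lambda$, both are non-increasing, and $\mu$ is continuous. This proves \eqref{E:length}.
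\end{proof}

\subsection{Reaching a state of small loss}\label{S:reach}
Proposition \ref{P:trap} cannot be applied early in training, when $C$ is of order $n$ and $\lambda$ need not be small. We compare each neuron with its motion under weight decay alone,
\[
\bar\theta_j(t)=\big(e^{-\Lambda}v_j^0,\ e^{-\Lambda}w_j^0,\ b_j^0\big),
\]
where a superscript $0$ marks initial values. Two scales govern this motion:
\[
W(t)=ne^{-2\Lambda(t)},\qquad N(t)=ne^{-3\Lambda(t)}.
\]
The first is the order of $\sum_jw_j^2$. The second is the order of the same sum over the visible neurons. We follow the network until $N$ equals a large constant $N_0$, at time $T_1$, and then until $W$ equals a large constant $W_0$, at time $T_2$. Constants now depend only on $\mD$, $\delta$ and $\bar\lambda$.

Call the points $x_1-\Delta,x_1,\ldots,x_{m-1}$ \emph{anchors}.

\begin{lemma}\label{L:kernel}
Suppose that for each anchor at least $k$ neurons have $w_j\ge a>0$ and a kink within $\Delta/4$ of that anchor. Then $|p|^2\ge ka^2\Delta^2|r|^2/(64m)$.
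\end{lemma}
\begin{proof}
Let $f(x)=\sum_ir_i[x_i-x]_+$, and let $F$ be the maximum of $|f|$ over the anchors. Since $f(x_m)=0$, all slopes of $f$ are at most $2F/\Delta$ in absolute value. The jump of $Df$ at $x_i$ is $r_i$, so $|r_i|\le4F/\Delta$. At least $k$ neurons near a maximizing anchor have $|p_{v_j}|=w_j|f(\xi_j)|\ge aF/2$.
\end{proof}

Let $\varrho_j=|(v_j^0,w_j^0)|$, and define
\[
S(t)=\{j:|b_j^0|\le20Re^{-\Lambda(t)}\varrho_j\},\qquad\mathcal A=\{j:b_j^0>20R\varrho_j\}.
\]
For large $n$, the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] $\mL(\theta^0)\le K$, $|v^0|\le K$ and $|w^0|^2\le2n$.
\item[(b)] The matrix with rows $(w_j^0,b_j^0)$, $j\in\mathcal A$, has least singular value at least $c\sqrt n$.
\item[(c)] Whenever $N(t)\ge1$, we have $\sum_{j\in S(t)}|\bar\theta_j(t)|^2\le KN(t)$.
\item[(d)] Whenever $N(t)\ge1$, for each anchor at least $cne^{-\Lambda(t)}$ neurons satisfy $|v_j^0|\le1\le w_j^0\le2$ and have the kink of $\bar\theta_j(t)$ within $\Delta/8$ of that anchor.
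\end{itemize}
Indeed, (a) and (b) follow from Markov's and Chebyshev's inequalities. For a fixed value of $\Lambda$, statements (c) and (d) concern sums of $n$ i.i.d.\ variables, namely $\varrho_j^2\mathbf 1_{j\in S(t)}$ and indicators, whose means and second moments are of order $e^{-\Lambda}$. By Chebyshev's inequality each fails with probability $O(e^\Lambda/n)$. Apply this on a grid of small fixed spacing in $0\le\Lambda\le\frac13\log n$, with $\Delta/16$ in place of $\Delta/8$. The total failure probability is $O(n^{-2/3})$, and the statements for all $\Lambda$ follow after adjusting constants. From now on we assume (a)--(d).

\medskip
\emph{Step 1: up to time $T_1$.} Let $c_1\le1/(20R)$ be a small constant. Suppose that on an interval $[0,t]\subseteq[0,T_1]$ we have
\begin{equation}\label{E:boot1}
|\theta_j-\bar\theta_j|\le c_1|\bar\theta_j|\quad\text{for all }j,\qquad\int_0^t|r|\le1.
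\end{equation}
We will show that both inequalities are then strict, provided $N_0$ is large. Until $N_0$ is fixed, the constants do not depend on it.

Since $z$ is linear in $(v,\alpha,\beta)$,
\[
(|v|^2+\alpha^2+\beta^2)'=-2\ip r\bz-2\lambda|v|^2\le2|r||y|.
\]
Also, the $(w,b)$ components of $p$ have norm at most $K|v||r|$. By (a) and \eqref{E:boot1} we get
\begin{equation}\label{E:l2}
|v|+|\alpha|\le K,\qquad|(w,b)-(\bar w,\bar b)|\le K,\qquad|w|\le K\sqrt W.
\end{equation}
By \eqref{E:boot1}, every $j\notin S(t)$ satisfies
\begin{equation}\label{E:cone}
|(v_j,w_j)|\le|b_j|/(8R),\qquad\sgn b_j=\sgn b_j^0.
\end{equation}
So these neurons are invisible, and those in $\mathcal A$ are active. By (b) and \eqref{E:l2}, the matrix with rows $(w_j,b_j)$, $j\in\mathcal A$, has least singular value at least $c\sqrt W-K$, and $W\ge N_0$ is large. Thus \eqref{E:invisible} gives the first of the bounds
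\begin{equation}\label{E:two}
|p|\ge c\sqrt W\,|\paff|,\qquad|p|\ge c\sqrt N\,|r|.
\end{equation}
The second follows from (d), \eqref{E:boot1} and Lemma \ref{L:kernel} with $a=e^{-\Lambda}/2$, once $c_1$ is small.

We now bound the effect of weight decay on the loss. Splitting the neurons into $S(t)$ and its complement, and using (c), \eqref{E:invisible}, \eqref{E:l2} and \eqref{E:two}, we find
\[
|\ip p{\nabla C}|\le|v||p|+K|v|\sqrt N\,|r|+|v||w||p_\alpha|\le K|p|.
\]
Hence
\begin{equation}\label{E:loss1}
\mL'\le-|p|^2+K\lambda|p|\le-cN\mL+K\lambda^2.
\end{equation}
Let $\phi=(\mL+\lambda^2/N)^{1/2}$. We have $N'=-3\lambda N$ and $\lambda\le\bar\lambda$, and a decrease of $\lambda$ only lowers $\phi$. So $(\phi^2)'\le-cN\phi^2+K\lambda^2$. Since $\phi\ge\lambda/\sqrt N$, this gives $\phi'\le-cN\phi+K\lambda\sqrt N$. For large $N_0$ it follows that
\[
\Big(\frac{e^{-\Lambda}\phi}N\Big)'\le-ce^{-\Lambda}\phi+\frac{K\lambda e^{\Lambda/2}}{\sqrt n}.
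\]
Integrating, we obtain
\begin{equation}\label{E:weighted}
\int_0^te^{\Lambda(t)-\Lambda(t')}|r(t')|\,dt'\le\frac K{\sqrt{N(t)}}\le\frac K{\sqrt{N_0}}.
\end{equation}
Finally, $|\theta_j-\bar\theta_j|'\le|p_j|\le K|r||\theta_j|$, and $|\theta_j(t')|\le2e^{\Lambda(t)-\Lambda(t')}|\bar\theta_j(t)|$ for $t'\le t$. So \eqref{E:weighted} gives
\[
|\theta_j-\bar\theta_j|\le KN_0^{-1/2}|\bar\theta_j|,\qquad\int_0^t|r|\le KN_0^{-1/2}.
\]
Fix $N_0$ large enough that these improve on \eqref{E:boot1} and that $cN_0\ge1$ in \eqref{E:loss1}. By continuity, \eqref{E:boot1} holds up to time $T_1$.

The hypothesis on $n$ says that $N(t_*)\ge n_*$. Hence $T_1-t_*\ge(3\lambda_*)^{-1}\log(n_*/N_0)$, and \eqref{E:loss1} yields
\begin{equation}\label{E:T1}
\lambda(T_1)\le\lambda_*,\qquad\mL(\theta(T_1))\le Ke^{-(T_1-t_*)}+K\lambda_*^2.
\end{equation}
Both can be made as small as we like by the choice of $\lambda_*$ and $n_*$.

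\medskip
\emph{Step 2: from $T_1$ to $T_2$.} The visible neurons may now move far. The invisible ones still carry a norm of order $W(T_1)=n^{1/3}N_0^{2/3}$, and we treat their decay as a forcing term.

Let $S=S(T_1)$ and define $\Psi$ as in Lemma \ref{L:lyap}. By (c), \eqref{E:boot1} and \eqref{E:l2}, we have $\Psi(\theta(T_1))\le M-2$ for a constant $M$. Constants may now depend on $M$, but not on $W_0$. Suppose that on $[T_1,t]\subseteq[T_1,T_2]$ we have
\begin{equation}\label{E:boot2}
\Psi\le M,\qquad\mL\le1,\qquad\int_{T_1}^t|\paff|\le\frac1{16R}.
\end{equation}

While a neuron $j\notin S$ is invisible, \eqref{E:invisible} gives $|p_j|\le|\paff||\theta_j|$. By \eqref{E:cone} and Gr\"onwall's inequality, $|\theta_j|\le2|b_j(T_1)|$. So $b_j$ moves by at most $|b_j(T_1)|/(8R)$, and $|w_j|\le|b_j(T_1)|/(4R)$. The neuron therefore stays invisible.

The bounds on $|\alpha|$ and on $|(w,b)-(\bar w,\bar b)|$ in \eqref{E:l2} persist, the latter for the neurons outside $S$, because these quantities grow at rate at most $K|\paff|$. For large $W_0$ the first bound in \eqref{E:two} therefore persists as well.

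Let $\hat\alpha$ be the sum of $v_jw_j$ over the neurons $j\notin S$ with $b_j>0$. Taking the difference quotient of $z$ between $x_1$ and $x_m$ gives
\[
|\alpha+\hat\alpha|\le K+\sum_{j\in S}|v_jw_j|\le K,
\]
and so $|\hat\alpha|\le K$. The velocity $\theta'$ differs from $-g=-(p+\lambda\nabla\Psi)$ only by the terms $-\lambda w_j$ with $j\notin S$. Hence
\[
\Psi'=-\ip{\nabla\Psi}g,\qquad\mL'=-\ip pg-\lambda\hat\alpha p_\alpha\le-\ip pg+\lambda\omega|p|,\qquad\omega:=K/\sqrt W.
\]
By \eqref{E:T1} we may apply Lemma \ref{L:lyap} with $t_0=T_1$ and with $\mu_0$ as small as we like. Since $\int\lambda/\sqrt W\le1/\sqrt{W_0}$, it gives
\[
\mL\le A\mu_0^{1+\rho}<1,\qquad\Psi+\int_{T_1}^t\frac{u^2}{4\mu}\le M-2+K\mu_0^\rho+\frac K{\sqrt{W_0}}<M.
\]
Further, $|p|\le u+K\lambda$, and $\int\mu/W\le K/W_0$ by \eqref{E:lag}. Therefore
\[
\int_{T_1}^t|\paff|\le K\int_{T_1}^t\frac{u+\lambda}{\sqrt W}\le K\Big(\int_{T_1}^t\frac{u^2}\mu\Big)^{1/2}\Big(\int_{T_1}^t\frac\mu W\Big)^{1/2}+\frac K{\sqrt{W_0}}\le\frac K{\sqrt{W_0}}.
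\]
Fix $W_0$ large. Then all inequalities in \eqref{E:boot2} are strict, so they hold up to time $T_2$. Note that $T_1<T_2$ when $n_*$ is large.

\medskip
\emph{Step 3: conclusion.} At time $T_2$ we have
\[
C\le M+KW_0=:M'-1,\qquad\mL\le A\mu_0^{1+\rho},\qquad\lambda\le\lambda_*.
\]
The number $M'$ does not depend on $\mu_0$, $\lambda_*$ or $n_*$. Choose $\mu_0$, then $\lambda_*$, and then $n_*$, so that the last two quantities are at most $\eps_0(\mD,M',1)$. Proposition \ref{P:trap} gives conclusions (1) and (2).

\subsection{Discrete time}\label{S:discrete}
Fix the width and the schedule. We use the standard compactness property of differential inclusions \cite{AC}. On a bounded time interval, and from a compact set of initial states, the set of trajectories is compact in the uniform norm, and gradient descent with small enough steps stays uniformly close to this set.

Choose a compact set $\mathcal K_0$ of initializations, of probability at least $1-2\delta$, from which every trajectory satisfies (1). For $k\ge1$ let $\eps_k=\eps_0(\mD,C_*+2,2^{-k})$ and
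\[
\mathcal U_k=\{\mL<\eps_k,\ C<C_*+2^{-k}\}.
\]
Put $\tau_0=0$. Suppose that every trajectory starting at time $\tau_k$ in a compact set $\mathcal K_k$ satisfies (1). Each such trajectory enters an arbitrarily small set of the form $\{\mL<a,\ C<C_*+a\}$ at an arbitrarily late time, and by Proposition \ref{P:trap} it stays in $\mathcal U_{k+1}$ from then on. Entering at a given time is an open condition on the trajectory. So by compactness there is a time $\tau_{k+1}\ge\tau_k+1$, with $\lambda(\tau_{k+1})\le\eps_{k+1}$, at which all these trajectories lie in $\mathcal U_{k+1}$. Let $\mathcal K_{k+1}\subset\mathcal U_{k+1}$ be a compact neighborhood of their endpoints. Proposition \ref{P:trap} allows the induction to continue.

Now take $\bar\gamma\le1$ so small on $[\tau_k-1,\tau_{k+1}]$ that the linearly interpolated iterates pass from $\mathcal K_k$ to $\mathcal K_{k+1}$, with $\mL$ and $C$ within $2^{-k}$ of their values along a trajectory from $\mathcal K_k$. For $k\ge1$, Proposition \ref{P:trap} then gives $\mL\le2^{1-k}$ and $C\le C_*+3\cdot2^{-k}$ for all iterates in $[\tau_k,\tau_{k+1}]$. Since $C\ge C_*(\bz)$, conclusion (1) follows. This completes the proof of Theorem \ref{T:main}.\qed

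\section{Proof of Theorem \ref{T:poly}}\label{S:poly}
A single step of gradient descent can increase the objective, since a kink may cross an input. We first show that blocks of many steps behave like gradient flow, up to a polynomially small error. We then treat the fitting phase, for the flow and for the iteration at once, by the path length argument of lazy training \cite{COB,OS}; see also \cite{SVL} for the univariate case. Finally we use Theorem \ref{T:PL} to bound the time spent with large excess. Constants $K$ and $c$ depend only on $R$.

\begin{lemma}[Descent over a block of steps]\label{L:block}
Let $B\ge\max\{m,n,Y,R,1/\Delta,|\theta^0|\}$, and let $O(\cdot)$ hide a fixed power of $B$. Run gradient descent on $E=\mL+\lambda C$, with constant $\lambda\le1$ and with step size $\gamma$ at most a sufficiently large fixed power of $1/B$. Put $q=\lceil\gamma^{-1/3}\rceil$ and $\tau=q^2\gamma$. Then there are a point $\tilde\theta=\theta^0+O(\tau)$ and a gradient $\tilde g$ of $E$ at $\tilde\theta$ such that
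\[
\theta^{q^2}=\theta^0-\tau\tilde g+O(\tau^2),\qquad E(\theta^{q^2})\le E(\theta^0)-\tau|\tilde g|^2+O(\tau^2).
\]
\end{lemma}
\begin{proof}
All iterates in the block are within $O(\tau)$ of $\theta^0$. Write $u_j=(w_j,b_j)$, and consider the $m$ lines $wx_i+b=0$ in the plane. A point within distance $a$ of two of these lines has norm $O(a)$.

Define $\tilde\theta$ by changing the coordinates $u_j$ of $\theta^0$ as follows. If the polygonal path of $u_j$ meets no line, keep $u_j^0$. If it meets exactly one line, take a point of the path on that line. If it meets two or more, take $0$. Then $\tilde\theta=\theta^0+O(\tau)$, and the average of the $q^2$ activation patterns used in the block is an activation pattern at $\tilde\theta$. The resulting gradient $\tilde g$ satisfies the first claim.

For the second claim, set $\varphi_j(w,b)=v_j^0\sum_ir_i^0[wx_i+b]_++\lambda w_j^0w$. Up to $O(\tau^2)$, the change in $E$ over the block is the sum of the changes in the $\varphi_j(u_j)$ and of a term linear in $(v,\alpha,\beta)$. The gradient in $(v,\alpha,\beta)$ is locally Lipschitz, so this last term is $-1/\tau$ times the squared displacement of $(v,\alpha,\beta)$, up to $O(\tau^2)$.

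Fix $j$. For a stretch of $l$ steps that takes $u_j$ from $u$ to $u'$, define its \emph{defect} as
\[
\varphi_j(u')-\varphi_j(u)+\frac{|u'-u|^2}{l\gamma}.
\]
It suffices to show that the whole block has defect $O(\tau^2)$. We use three facts.
\begin{itemize}
\item By the Cauchy--Schwarz inequality, the defect of a stretch is at most the sum of the defects of its parts.
\item The defect is always $O(|u'-u|)$.
\item If the stretch meets no line, then $\varphi_j$ is linear along it and each step is $-\gamma(\nabla\varphi_j+O(\tau))$. The defect is then $O(l\gamma\tau)$.
\end{itemize}

Suppose a stretch meets exactly one line. In orthonormal coordinates along and across that line, both $\varphi_j$ and the defect split into two summands. The tangential summand of $\varphi_j$ is linear and contributes $O(l\gamma\tau)$. For the normal summand, split the stretch at the first and last times that the normal coordinate is within the maximal step length of zero. The middle part and the step after it have displacement $O(\gamma)$. On the remaining parts the normal coordinate does not change sign. So the defect of the stretch is $O(\gamma+l\gamma\tau)$.

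A stretch of at most $q$ steps that meets two lines lies in a ball $\{|u|\le a\}$ with $a=O(q\gamma)$. Split the block at its first and last visits to this ball, if there are any. The middle part has defect $O(q\gamma)$. Cut the rest into at most $q+2$ stretches of at most $q$ steps, each of which meets at most one line. The total defect is $O(q\gamma+\tau^2)=O(\tau^2)$.
\end{proof}

\subsection{The initialization}
Put $\Pi=n\varsigma^2\Delta^3$. With probability at least $c\Delta$, a given neuron has $w_j^0\in[\varsigma,2\varsigma]$ and a kink within $\Delta/8$ of a given anchor. By \eqref{E:width} and the Chernoff and Markov inequalities, with probability at least $1-\delta$ every anchor has at least $cn\Delta$ such neurons, and
\[
\mL(\theta^0)\le\bar\mL:=Km(1+Y)^2/\delta,\qquad|\theta^0|^2\le K(n\varsigma^2+\varsigma^{-2})/\delta.
\]
We work on this event. Such a neuron keeps $w_j\ge\varsigma/2$ and a kink within $\Delta/4$ of its anchor unless it moves by at least $c\varsigma\Delta$. Let $\mathcal B$ be the ball about $\theta^0$ of radius $c_2\sqrt\Pi$, with $c_2$ small. Inside $\mathcal B$, at most half of the neurons of any anchor have moved that far. Lemma \ref{L:kernel} gives
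\begin{equation}\label{E:chi}
|p|^2\ge\chi\mL\quad\text{on }\mathcal B,\qquad\chi:=c\Pi/m.
\end{equation}
The second condition in \eqref{E:width} makes $\sqrt{\bar\mL/\chi}$ as small a multiple of $\sqrt\Pi$ as we wish.

In the setting of part (2), let $\theta(t)$ and $g(t)$ be the point and the gradient that Lemma \ref{L:block} assigns to the block containing time $t$. We apply the lemma with $B=T^2$, as long as the iterates have norm at most $B$. Put $Q=|\theta|^2+\alpha^2+\beta^2$. Summing over blocks gives, for $t'\le t\le T$,
\begin{equation}\label{E:approx}
\begin{gathered}
E(t)\le E(t')-\int_{t'}^t|g|^2+\zeta,\qquad|\theta(t)-\theta(t')|\le\int_{t'}^t|g|+\zeta,\\
Q(t)\le Q(t')-\int_{t'}^t\ip{\nabla Q}g+\zeta.
\end{gathered}
\end{equation}
Here $\zeta\le T^{O(1)}\gamma^{1/3}\le1/T$, where $O(1)$ in an exponent denotes an absolute constant. The first two inequalities and Cauchy--Schwarz give $|\theta(t)|\le|\theta^0|+\sqrt{T(E(0)+1)}+2\le B/2$. So the iterates never reach norm $B$, and \eqref{E:approx} holds on all of $[0,T]$.

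In the setting of part (1), the first two inequalities of \eqref{E:approx} hold for gradient flow with $g=-\theta'$ and $\zeta=0$, by \eqref{E:energy}.

\subsection{The fitting phase}
Let $\eps_1\in(0,1)$. Suppose $\lambda(0)$ is so small that
\begin{equation}\label{E:weak}
\lambda C\le\eps_1/2\quad\text{and}\quad\lambda^2|\nabla C|^2\le\chi\eps_1/8\qquad\text{on }\mathcal B.
\end{equation}
At points of $\mathcal B$ with $E\ge\eps_1$ we then have $\mL\ge E/2$, and \eqref{E:chi} gives $|g|^2\ge\chi E/8$.

Divide time into stages of length $32/\chi$, and put $e_k=2^{1-k}\bar\mL$. We consider the $O(\log(\bar\mL/\eps_1))$ stages $k\ge0$ for which $e_k\ge4\eps_1$. We assume that $\zeta\le\eps_1$, and that $\zeta$ times the number of these stages is small compared with the radius of $\mathcal B$. We claim that $E\le e_k$ at the start of stage $k$ implies $E\le e_{k+1}$ at its end, with the curve staying in $\mathcal B$ throughout.

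Argue by induction, starting from $E(0)\le e_0$. By \eqref{E:approx}, the displacement during stage $k$ is at most $\sqrt{64e_k/\chi}+\zeta$. The square roots sum to at most $K\sqrt{\bar\mL/\chi}$, so the curve stays in $\mathcal B$. If $E>e_k/2$ at the end of the stage, then $E\ge e_k/4\ge\eps_1$ throughout it. This gives $\int|g|^2\ge e_k$ over the stage, which forces $E\le\zeta$ at its end, a contradiction.

We conclude that there is a time $t_1\le K\chi^{-1}\log(\bar\mL/\eps_1)$ with
\begin{equation}\label{E:fit}
\theta(t_1)\in\mathcal B,\qquad E(t_1)\le4\eps_1.
\end{equation}
For part (1), choose a deterministic $M$ with $C\le M-1$ on $\mathcal B$, and take $\eps_1$ and $\lambda_0$ small. Then Proposition \ref{P:trap} applies at time $t_1$, and \S\ref{S:discrete} gives the statement about gradient descent.

\subsection{The time spent with large excess}
It remains to prove part (2). Take $\eps_1=(\eps\Delta/m)^2/1000$. Then \eqref{E:weak} and the conditions on $\zeta$ hold when the exponent $K$ in the theorem is large. By \eqref{E:approx} and \eqref{E:fit} we have $\mL\le5\eps_1$ on $[t_1,T]$. On that interval, therefore,
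\begin{equation}\label{E:close}
|r|\le\frac{\eps\Delta}{10m},\qquad|C_*(\bz)-C_*|\le\frac{4m|r|}\Delta\le\frac{2\eps}5.
\end{equation}

To use Theorem \ref{T:PL} we need $|\theta|^2$ to grow more slowly than $T$. This is not automatic, because the biases are not penalized. We claim that every gradient $g$ satisfies
\begin{equation}\label{E:growth}
-\ip{\nabla Q}g\le K(1+C+|\bz|)\,|g|.
\end{equation}
Indeed, $\frac12\ip{\nabla Q}g=\sum_j\ip{\theta_j}{g_j}+2\alpha p_\alpha+2\beta p_\beta$. The visible neurons satisfy $\sum|\theta_j|^2\le KC$, so they contribute at least $-K\sqrt C|g|$. An inactive invisible neuron contributes $\lambda(v_j^2+w_j^2)\ge0$. By \eqref{E:invisible}, an active one contributes at least $2v_j(w_jp_\alpha+b_jp_\beta)$. So the invisible neurons and the linear unit together contribute at least $2\ip a\paff$, where $a\in\R^2$ lists the coefficients of the affine function that they compute on $[-R,R]$. That function is $z$ minus the output of the visible neurons, and evaluating it at $x_1$ and $x_m$ gives $|a|\le K(|\bz|+C)$. Since $|\paff|\le|g|$, this proves \eqref{E:growth}.

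By \eqref{E:approx}, the quantities $C$, $|\bz|$ and $\int_0^T|g|^2$ are all at most $(P/\lambda)^{O(1)}$. Hence \eqref{E:approx}, \eqref{E:growth} and the Cauchy--Schwarz inequality give $|\theta|^2\le(P/\lambda)^{O(1)}\sqrt T$ on $[0,T]$. Theorem \ref{T:PL} now yields
\[
\frac1T\int_0^TX(\theta(t))\,dt\le\frac{(P/\lambda)^{O(1)}}{\sqrt T}.
\]
Since $T\ge(P/\lambda)^K$, the times at which $t<t_1$ or $X>\eps/2$ make up a fraction at most $\eps/2$ of $[0,T]$. At all other times \eqref{E:close} holds and $C\le C_*+9\eps/10$. Every iterate is within $T^{O(1)}\gamma^{1/3}$ of the point $\theta(t)$ assigned to its block. This gives \eqref{E:eps-opt} for all but a fraction $\eps$ of the iterates.\qed

\section{Proof of Proposition \ref{P:fail}}
It suffices to treat a compact set of initializations on which all $b_j^0\ne0$. Let $\tilde y$ be the values at the inputs of the least squares affine fit to $\mD$. By \eqref{E:invisible}, when all neurons are invisible the gradients for the labels $y$ and $\tilde y$ coincide.

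Take $\lambda=\lambda_1$ on $[0,t_0)$ and $\lambda=a/(1+t)$ afterwards. While $\theta$ stays in a fixed ball and $t\le t_0$, we have
\[
|(v,w)|'\le-\lambda_1|(v,w)|+K,\qquad|b'|\le K|v|,
\]
with $K$ independent of $\lambda_1$. So as $\lambda_1\to\infty$, both $|(v,w)(t_0)|$ and $\int_0^{t_0}|(v,w)|$ tend to zero. Consequently $b\to b^0$, and $(\alpha,\beta)$ tends to the gradient flow of linear regression, uniformly on $[0,t_0]$. In particular $\theta$ does stay in a fixed ball. Choosing $t_0$ and then $\lambda_1$ large, we bring $\theta(t_0)$ arbitrarily close to a point with $v=w=0$ and $b=b^0$ that interpolates $\tilde y$.

Now apply Proposition \ref{P:trap} and the bound \eqref{E:short} to the labels $\tilde y$. The right hand side of \eqref{E:short} can be made arbitrarily small by the choice of $\mu_0$, $t_0$, $\lambda_1$ and $a$. So trajectories for $\tilde y$ that start at $\theta(t_0)$ are too short for any neuron to become visible. A trajectory for $y$ is a trajectory for $\tilde y$ until a neuron becomes visible, so this never happens for $y$ either. The network therefore remains affine on $[x_1,x_m]$, and its loss is at least that of the best affine fit, which is positive.\qed

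\end{document}
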